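# Fixed-Size Transformers Simulate MLE in a Markov Random Field Only When It Is a Bayesian Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-layer transformer can read $N$ sequences and generate a new one from the maximum likelihood estimate (MLE) of a Bayesian network. Its size depends neither on $N$ nor on the accuracy. We ask which other statistical models have this property. For softmax–ReLU transformers of any depth, width and number of heads, with unbounded weights and any fixed number of scratch symbols, they are exactly the models whose MLE is a rational function of the counts. For a Markov random field on a non-chordal graph, the best distance to the MLE has order $N^{-1/2}$, the rate obtained by copying a context sequence. Normalization layers improve this to any power of $1/N$, but no further. Finally, without scratch symbols or normalization, a Bayesian network can be simulated in a given order exactly when that order is topological for a Markov equivalent graph.

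## 1 Introduction

Transformers can run statistical procedures on the data in their context. Many explanations of this ability unroll an iterative algorithm, so that higher accuracy costs more layers (Bai et al. 2023).

Cao et al. (2025) proved a statement of a stronger kind. For a Bayesian network, two layers suffice to generate from the in-context MLE at every context length and every accuracy, and only the weights have to change. Their construction uses the directed graph twice: the MLE is a product of frequencies, and parents are generated before their children.

In this work, we ask whether these features are necessary. Could a deeper transformer with many heads do the same for an undirected four-cycle, or for a Markov chain generated in another order? The difficulty is that diverging weights produce functions which no finite weights compute. Our contributions are as follows.

- We characterize the models whose MLE a fixed architecture can simulate. Without normalization they are the models with rational MLE, and two layers with one head handle all of them. We also determine what normalization adds.
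- For Markov random fields, we find the attainable rates on contexts drawn from the model. Without normalization, every non-chordal graph has the sharp rate $N^{-1/2}$.
- For Bayesian networks, we characterize the admissible generation orders. A chain on three variables already has an order that no fixed softmax–ReLU architecture can follow.

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\mathrm{TV}$ for total variation distance. Cubes are closed and axis-parallel. "Definable" refers to the real exponential field, which is o-minimal (Wilkie 1996). We use the standard consequences of o-minimality from van den Dries (1998).

## 2 Related Work

**In-Context Estimation and Generation.** Besides Cao et al. (2025), counting constructions are known for Markov sources (Rajaraman et al. 2024) and cellular automata (Kazemian et al. 2026). These works give upper bounds for particular models. Yang et al. (2026) show that generation order matters for certain Markov chains under a toy capacity constraint. Our order theorem covers every graph and arbitrarily deep softmax attention.

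**Networks of Fixed Size.** The functions computed by a fixed architecture usually form a non-closed set (Petersen et al. 2021). Yarotsky (2023) constrains their limits when only one layer has transcendental activations. Dooley et al. (2026) obtain limitations of real-valued transformers from VC dimension. We allow any number of softmax layers and bound the error for a single explicit target, even on a shrinking neighborhood of one distribution.

**Rational MLE.** Huh (2014) and Duarte et al. (2021) describe all discrete models with rational MLE. Geiger et al. (2006) show that a Markov random field has one exactly when its graph is chordal. These results concern closed formulas, and do not rule out approximation by a fixed network.

## 3 Problem Setup

### 3.1 Sequence Models and Their MLE

Let $\Omega=[d]^M$ with $d\ge2$. Let $\Delta$ be the set of strictly positive distributions on $\Omega$, viewed as an open subset of $\mathbb R^m$ with $m=d^M-1$. A context consists of $N$ sequences, with counts $n$ and frequencies $u=n/N$.

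A *model* is a set $\mathcal M\subset\Delta$ on which $p\mapsto\sum_xu_x\log p_x$ has a unique maximizer $\Phi(u)$ for every $u\in\Delta$. We require $\Phi$ to be real analytic and semialgebraic. If some count is zero, we define $\Phi$ by adding $\eta$ to every count and letting $\eta\downarrow0$.

For a Bayesian network with parent sets $\mathrm{pa}(v)$, put $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. Its MLE is
$$\Phi_x=\prod_{v\in[M]}\frac{n(x_{\mathrm{fa}(v)})}{n(x_{\mathrm{pa}(v)})},\tag{1}$$
where $n(x_S)$ counts the context sequences that agree with $x$ on $S$. Two directed acyclic graphs are *Markov equivalent* if they define the same model.

The Markov random field $\mathcal M_G$ of an undirected graph $G$ consists of the positive distributions that factor over its cliques. Let $A$ be the matrix that computes clique marginals. Then $\Phi(u)$ is the unique positive vector satisfying (Lauritzen 1996)
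$$A\Phi(u)=Au,\qquad \log\Phi(u)\perp\ker A.\tag{2}$$
This model is a Bayesian network exactly when $G$ is chordal.

We call a function *split* if it is a polynomial divided by a product of affine functions. We call a map *Pythagorean* if, on some nonempty open set, it is given by formulas that use real constants, the four arithmetic operations and $s\mapsto\sqrt{1+s^2}$.

### 3.2 Autoregressive Generation by Transformers

We follow the input format of Cao et al. (2025). The generator runs for $T\ge M$ steps, and at step $t$ its input has $N+1$ columns.

- Each context column holds one-hot encodings of its sequence and of $t$.
- The query column holds one-hot encodings of the history $h\in[d]^{t-1}$ and of $t$, together with a query flag.

Columns are padded with zeros to the desired width. The next symbol is sampled from a linear or softmax readout of the query column. The last $M$ symbols form the output, and the earlier ones are *scratch symbols*.

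A *plain architecture* fixes $T$ and a finite stack of multi-head softmax attention and ReLU layers with skip connections. A *normalized architecture* may also apply $\mathrm{Norm}(v)=v/\|v\|_2$, with $\mathrm{Norm}(0)=0$, to affine images of columns. This is the projected normalization of Merrill and Sabharwal (2024), and it includes LayerNorm and RMSNorm.

Weights are arbitrary real numbers and may depend on $N$. For a given context, let $Q$ be the law of the output and put $\mathrm{err}=\mathrm{TV}(Q,\Phi(u))$. We set $\mathrm{err}=1$ if the generator can reach a readout that is not a probability vector.

**Definition 3.1.** An architecture *simulates* $\Phi$ if, for all $N$ and $\epsilon>0$, some weights give $\mathrm{err}\le\epsilon$ on every context of length $N$. It simulates $\Phi$ *on* $V$ if this holds for the contexts with $u\in V$. It *has a gap* if both of the following hold.

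- **(G1)** For each nonempty open $V\subset\Delta$ there is $\epsilon_0>0$ such that, for all large $N$ and all weights, some context with $u\in V$ has $\mathrm{err}\ge\epsilon_0$.
- **(G2)** There is $r$ such that, for each $p\in\Delta$, contexts drawn independently from $p$ satisfy $\sup_{\text{weights}}\mathbb P_p(\mathrm{err}<N^{-r})\to0$.

## 4 Main theory

Our first result identifies the models that can be simulated.

**Theorem 4.1.** *Let $\Phi$ be the MLE of a model.*

*(a) If $\Phi$ is rational, a plain architecture with two layers and one head simulates it, using weights of size $O(\log(2N/\epsilon))$.*

*(b) If $\Phi$ is not rational, every plain architecture has a gap.*

*(c) If $\Phi$ is Pythagorean, some normalized architecture simulates it on a nonempty open set. Otherwise every normalized architecture has a gap.*

Cao et al. (2025) ask about the role of multiple heads. By Theorem 4.1, once width and scratch symbols are available, neither heads nor depth enlarge the class of models that can be simulated.

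Normalization does enlarge it. Consider two independent bits with odds $\lambda$ and $2\lambda$, and let $\mu$ be the mean number of ones in the context. The MLE of the probability that the first bit is one equals $\big(\mu-3+\sqrt{(\mu-1)^2+8}\big)/2$. This model is Pythagorean but not rational.

We next draw the context from an unknown distribution in the model. For an architecture and a nonempty compact set $K\subset\mathcal M_G$, define
$$\mathcal E_N(K)=\inf_{\text{weights}}\ \sup_{p\in K}\ \mathbb E_p[\mathrm{err}].$$

**Theorem 4.2.** *Let $G$ be an undirected graph.*

*(a) If $G$ is chordal, some plain architecture has $\mathcal E_N(K)=0$ for all $N$ and $K$.*

*(b) If $G$ is not chordal, there is a $K$ on which every plain architecture has $\liminf_N\sqrt N\,\mathcal E_N(K)>0$. A two-layer architecture that copies a random context sequence has $\mathcal E_N(K)=O(N^{-1/2})$.*

*(c) If $G$ is not chordal, every normalized architecture has a gap, and hence $\mathcal E_N(K)\ge N^{-r}/2$ for large $N$. For each $k$, some normalized architecture has $\mathcal E_N(K)=O(N^{-k})$ for every $K$.*

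Copying is the "naive inference" baseline of Cao et al. (2025), which ignores the graph. Thus one induced cycle of length at least four prevents every plain architecture from tracking the MLE at a better rate than that baseline. The discrepancy has the same order as the statistical error of the MLE itself.

Our last result returns to Bayesian networks, generated in the order $X_1,\dots,X_M$.

**Theorem 4.3.** *Let $G$ be a directed acyclic graph on $[M]$. If $1,\dots,M$ is a topological order of a graph Markov equivalent to $G$, a two-layer plain architecture with $T=M$ simulates the MLE. Otherwise every plain architecture with $T=M$ has a gap.*

The positive half is essentially the theorem of Cao et al. (2025), and the converse is new. It applies, for example, to the chain $X_1\to X_3\to X_2$. By Theorem 4.1(a), scratch symbols remove this obstruction.

## 5 Proof sketch

This section states four lemmas and derives the theorems from them in full. The lemmas are proved in the supplementary material.

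A *resampling rule* assigns to each history $h$ a weight function $w_h\ge0$ on $\Omega$ and a default law $\kappa_h$ on $[d]$. At step $t$ it picks a context sequence with probability proportional to $w_h$, and emits the symbol at a prescribed position $i(t)$. If all context sequences have weight zero, it samples from $\kappa_h$.

**Lemma 5.1.** *For each resampling rule, one plain architecture with two layers and one head reproduces its output law within $\epsilon$ on all contexts of length $N$, using weights of size $O(\log(2N/\epsilon))$.*

**Lemma 5.2.** *Let $\Psi$ map a neighborhood of a compact set $V\subset\Delta$ into $\Delta$. Suppose it is given there by formulas in the arithmetic operations and $\sqrt{1+s^2}$. Then one normalized architecture generates from $\Psi(u)$ to every accuracy, for all $N$ and $u\in V$.*

The other two lemmas give lower bounds. A *scalar output* $F$ of an architecture is either a readout coordinate at a fixed history or a fixed linear combination of the $Q_x$. Here $Q_x$ is understood as a sum of products of readout coordinates, so it is defined for all weights.

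**Lemma 5.3.** *Let $\phi:\Delta\to\mathbb R$ be analytic and semialgebraic. Suppose that $F$ is plain and $\phi$ is not split, or that $F$ is normalized and $\phi$ is not Pythagorean. Then (G1) and (G2) hold with $|F-\phi|$ in place of $\mathrm{err}$.*

**Lemma 5.4.** *Let $F$ be plain, let $y\mapsto p(y)$ be an affine map from a cube into $\mathcal M$, and fix $x\in\Omega$. Suppose that the directional derivative $(y,z)\mapsto D\Phi_x(p(y))z$ is not split. Then there is $\epsilon_0>0$ such that, for all large $N$ and all weights, some $y$ satisfies*
$$\mathbb P_{p(y)}\big(|F-\Phi_x|\ge\epsilon_0N^{-1/2}\big)\ge\epsilon_0.$$

These lemmas reflect the fact that softmax divides only by weighted counts. Large weights create no other denominators for an algebraic target.

**Proof of Theorem 4.1.** (a) Each coordinate of a rational MLE is a positive constant times a ratio of two products of equally many linear forms with nonnegative coefficients (Huh 2014; Duarte et al. 2021, Theorem 1). Taking a common denominator gives
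$$\Phi_x=P_x/H,\qquad H=\ell_1\cdots\ell_L,\qquad \textstyle\sum_xP_x=H,$$
where the $\ell_j$ and $P_x$ have nonnegative coefficients.

We match coefficients, as in the coin simulations of Mossel and Peres (2005). Draw independent sequences $Z_1,\dots,Z_L$ with $\mathbb P(Z_j=x)=\ell_{j,x}u_x/\ell_j(u)$. Their count vector equals $\alpha$ with probability $H_\alpha u^\alpha/H(u)$, where $H_\alpha$ is the coefficient of $u^\alpha$. Given $\alpha$, output $x$ with probability $P_{x,\alpha}/H_\alpha$. The output law is $\Phi(u)$.

If $\ell_j(u)=0$, draw $Z_j$ proportionally to the coefficients of $\ell_j$. This is the limit of its law as the added count $\eta$ vanishes, so the output law is still $\Phi(u)$.

This procedure is a resampling rule with $T=(L+1)M$. We emit $Z_j$ symbol by symbol, giving weight $\ell_{j,x}$ to each $x$ that extends the part already emitted. The case $\ell_j(u)=0$ and the last $M$ steps use default laws. Lemma 5.1 proves (a).

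(b) Some $\Phi_x$ is not rational, hence not split. Apply Lemma 5.3 to $F=Q_x$.

(c) Lemma 5.2 gives the first statement. For the second, choose a primitive element $\phi=\sum_xa_x\Phi_x$ of $\mathbb R(u,\Phi)$ over $\mathbb R(u)$, with real $|a_x|\le1/2$. If $\phi$ were Pythagorean, then so would be $\Phi$. Apply Lemma 5.3 to $F=\sum_xa_xQ_x$. ∎

**Proof of Theorem 4.2.** Part (a) follows from (1) and Theorem 4.1(a).

*Upper bounds.* Copying is a resampling rule with output law $u$. Since $\Phi$ is smooth and fixes $\mathcal M_G$, its error is $O(\|u-p\|)$ uniformly in $p\in K$. This gives the rate $N^{-1/2}$.

By (2), $\Phi(u)$ is the positive solution $v\in u+\ker A$ of the equations $\prod_xv_x^{B_{xj}}=1$, where the columns of $B$ are an integer basis of $\ker A$. Up to positive row factors, the Jacobian of this system is the invertible matrix $B^\top\mathrm{diag}(1/v)B$. Hence $j$ Newton steps from $v=u$ give a rational map with error $O(\|u-p\|^{2^j})$ on a neighborhood of $K$. The frequencies leave that neighborhood with exponentially small probability. Lemma 5.2 therefore gives $\mathcal E_N(K)=O(N^{-2^{j-1}})$.

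*Eight sequences.* Let $v_1,\dots,v_k$ be an induced cycle with $k\ge4$. For $a,b,c\in\{1,2\}$, let $[abc]$ be the sequence with $a$ at $v_1$, $b$ at $v_2$, $c$ at $v_3,\dots,v_k$, and $1$ elsewhere. These sequences form a set $\Omega_0$ defined by conditions on single vertices and edges. Let $\omega(x)$ count the conditions that $x$ violates. Then $\omega\perp\ker A$.

Let $\chi$ equal $(-1)^{a+b+c+1}$ at $[abc]$ and zero elsewhere. A clique meets the cycle in at most an edge. For vectors supported on $\Omega_0$, knowing the clique marginals is therefore equivalent to knowing the three pair marginals of $(a,b,c)$. It follows that the vectors in $\ker A$ supported on $\Omega_0$ are exactly the multiples of $\chi$.

*Lower bound in (b).* For $\eta>0$, let $q^\eta\in\mathcal M_G$ be proportional to $\eta^{\omega(x)}$. For a positive distribution $y$ on $\{1,2\}^2$, put
$$p^\eta(y)=\sum_{a,b}y_{ab}\ q^\eta\big(\,\cdot\mid \min(x_{v_1},2)=a,\ \min(x_{v_2},2)=b\big).$$
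This is affine in $y$. It differs from $q^\eta$ by an edge potential, so it lies in $\mathcal M_G$.

Differentiating (2) at $p\in\mathcal M_G$ shows that $D\Phi(p)z$ minimizes $\sum_xw_x^2/p_x$ subject to $Aw=Az$. Take $z=e_{[111]}-e_{[112]}$ and let $w^\eta(y)=D\Phi(p^\eta(y))z$. By Cramer's rule, this is rational in $y$, with degree bounded independently of $\eta$.

As $\eta\to0$, the distribution $p^\eta(y)$ tends to $y_{ab}/2$ at $[abc]$ and to zero elsewhere. Since $z$ is feasible, the minimum stays bounded. Every limit point of $w^\eta(y)$ is thus supported on $\Omega_0$ and minimizes the limiting objective on the line $z+\mathbb R\chi$. Solving this problem in one variable gives
$$w^\eta_{[111]}(y)\longrightarrow 1-\frac{1/y_{11}}{\sum_{a,b}1/y_{ab}}.\tag{3}$$
In lowest terms, the denominator is the third elementary symmetric polynomial of the four $y_{ab}$. It is irreducible, being linear in $y_{11}$ with coprime coefficients. So the limit is not split.

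A pointwise limit of split functions of bounded degree is split. To see this, normalize the affine factors and pass to a subsequence along which they converge; the numerators then converge too. Hence $w^\eta_{[111]}$ is not split for some $\eta>0$.

Fix this $\eta$. The denominator of $(y,z)\mapsto D\Phi_{[111]}(p^\eta(y))z$ involves only $y$, so this function is not split either. Lemma 5.4 proves (b), with $K$ the image of any cube of values of $y$.

*Lower bound in (c).* By Theorem 4.1(c), it suffices to show that $\Phi$ is not Pythagorean. Suppose that it is, and extend $\Phi$ to positive count vectors so that it is homogeneous of degree one. Then $\phi=\Phi_{[111]}$ lies in a tower of quadratic extensions of $k_0(n)$, for some finitely generated field $k_0\subset\mathbb R$. By analyticity, its minimal equation holds on the whole positive orthant.

Choose positive reals $s$ and $(w_x)_{x\in\Omega}$ that are algebraically independent over $k_0$. Let $\rho$ be a positive infinitesimal in a real closed extension of $\mathbb R$. Let $n^0$ equal $s$ at $[111]$, one on the rest of $\Omega_0$, and zero elsewhere. The coordinates of $n^*=n^0+\rho w$ are algebraically independent over $k_0$. Therefore $\phi(n^*)$ lies in a tower of quadratic extensions of $k_0(s,w,\rho)$.

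The residue field of $k_0(s,w,\rho)$ is $k_0(s,w)$, and a quadratic extension has residue degree at most two. So the degree of the standard part of $\phi(n^*)$ over $k_0(s,w)$ is a power of two.

On the other hand, the standard part of $\Phi(n^*)$ is nonnegative and has the marginals of $n^0$. It is therefore orthogonal to $\omega$, supported on $\Omega_0$, and of the form $n^0+t\chi$. The relation $\log\Phi\perp\chi$ gives the equation of Bartlett (1935),
$$(s+t)(1+t)^3=(1-t)^4.$$
This is a cubic in $t$. It is irreducible over $k_0(s,w)$, being linear in $s$ with coprime coefficients. Thus $s+t$ has degree three, a contradiction. ∎

**Proof of Theorem 4.3.** In a topological order, (1) is the output law of the rule that gives weight one to the sequences matching the current parents, with uniform defaults. Lemma 5.1 gives the positive half.

For the converse, let $f_h(a)$ be a readout coordinate, and let $\Phi(h)$ be the MLE probability of the prefix $h$. Whenever $\mathrm{err}<\Phi(h)$, we have
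$$\Phi(h)\,|f_h(a)-\Phi(a\mid h)|\le2\,\mathrm{err}.$$
Since $\Phi(h)$ is locally bounded below, Lemma 5.3 gives a gap if any conditional is not split. Assume therefore that all conditionals are split. We construct the required graph by induction on $M$.

Fix $x_1,\dots,x_{M-1}$. Let $g_b$ be the part of (1) formed by the counts $n(x_S)$ with $M\in S$, evaluated at $x_M=b$. It is homogeneous of degree one, and it depends only on the block of counts of sequences ending in $b$. Write $g_b=\alpha_b/\beta_b$ in lowest terms. Then
$$\Phi(1\mid x_1,\dots,x_{M-1})=\frac{g_1}{\sum_bg_b}=\frac{\alpha_1\prod_{b\ne1}\beta_b}{H},\qquad H=\sum_b\alpha_b\prod_{b'\ne b}\beta_{b'}.$$

We claim that $H$ has no linear factor $\ell$ if the $\beta_b$ are nonconstant. There are two cases.

- Suppose $\ell$ involves only one block, say the first. Write $H=\alpha_1B'+\beta_1H'$, where $B'$ and $H'$ are nonzero polynomials of different degrees in the other blocks. Then $\ell$ divides both $\alpha_1$ and $\beta_1$, which is impossible.
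- Suppose $\ell=\sum_b\ell_b$ involves several blocks, say with $\ell_1\neq0$. Choose a point where $\ell=0$ and $\ell_1\prod_b\beta_b\ne0$, and vary the first block with $\ell_1$ fixed. Since $\sum_bg_b$ remains zero, $g_1$ stays constant. By homogeneity $g_1$ is a multiple of $\ell_1$, so $\beta_1$ is constant.

This proves the claim. The numerator above is a product of linear forms and the conditional is split, so the $\beta_b$ must be constant. Counts $n(x_S)$ for different $S$ are not proportional. Hence every parent set containing $M$ equals $\mathrm{fa}(v)$ for some $v$.

If $M$ has children, let $c$ be the first of them in a topological order of $G$, and write $\mathrm{pa}(c)=\mathrm{fa}(v)$. The vertex $v$ precedes $c$ and is either $M$ or a child of $M$. Thus $v=M$. An edge $M\to c$ with $\mathrm{pa}(c)=\mathrm{fa}(M)$ can be reversed to give a Markov equivalent graph (Chickering 1995). Repeating the argument, we may assume that $M$ has no children.

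The marginal of (1) on the first $M-1$ variables is now the MLE of $G-M$ at the marginal counts. Its conditionals are split in those counts, because factors of a polynomial in marginal counts are again such polynomials. Apply the induction hypothesis to $G-M$, and reattach $M$ to its parents. ∎

## 6 Conclusion

We determined how far MLE simulation by a fixed transformer extends. Without normalization it extends exactly to rational MLEs, and among Markov random fields it stops at the Bayesian networks even with normalization.

Several limitations remain. The constants $\epsilon_0$ and $r$ depend on the architecture, and our proof does not estimate them. The width of our general construction can be exponential in $M$. The lower bounds use the fact that context columns carry no individual position labels, as in Cao et al. (2025). Explicit constants and other encodings are natural directions for future work.

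# SUPPLEMENTARY MATERIAL

## A Proofs

### A.1 Proof of Lemma 5.1

As in Cao et al. (2025), we use only the first feed-forward layer and the second attention layer. Input columns take finitely many values $a$, all with entries in $\{0,1\}$. The unit $\mathrm{ReLU}(\langle2a-\mathbf 1,z\rangle-\|a\|_1+1)$ is the indicator of $z=a$, with the constant supplied by the one-hot encoding of $t$. So the first layer can write any function of a column into unused coordinates.

Rescale $w_h$ so that its positive values are at least one, and let $c=\log(2NT/\epsilon)$.

- A context column with sequence $x$ receives the key $e_x$ and the value $e_{x_{i(t)}}$.
- The query column receives a separate unit key and the value $\kappa_h$. Its query vector gives score $\log w_h(x)$ to $x$ if $w_h(x)>0$, score $-2c$ to every other sequence, and score $-c$ to itself.

If some context sequence has positive weight, the unwanted attention mass is at most $Ne^{-2c}+e^{-c}$. Otherwise it is at most $Ne^{-c}$. The averaged value is thus a probability vector within $\epsilon/T$ of the prescribed law. Read it out, and sum the errors over the $T$ steps. ∎

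### A.2 Proof of Lemma 5.2

As in Section A.1, two layers place in the query column the indicator of the history and an arbitrarily accurate copy of $u$. The desired next-symbol probabilities are formulas in these quantities.

The first coordinate of $\mathrm{Norm}(\delta,s)/\delta$ is $\gamma_\delta(s)=(\delta^2+s^2)^{-1/2}$. Akyürek et al. (2022) use normalization for division in a similar way. We have
$$s^2=\lim_{\eta\to0}\frac{2(1-\gamma_1(\eta s))}{\eta^2},\qquad \frac1s=\lim_{\delta\to0}s\,\gamma_\delta(s)^2,\qquad \sqrt{1+s^2}=(1+s^2)\gamma_1(s).$$
The limits are uniform on compact subsets of their domains, and products follow from squares. A fixed number of layers therefore evaluates the formulas to any accuracy on $V$. Take the last probability to be one minus the others. The targets are bounded away from zero, so the readout is a probability vector once the accuracy is high enough. ∎

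### A.3 Auxiliary Lemmas

Equal context columns remain equal in every layer. After division by $N$, each attention denominator has the form
$$\sum_xu_xe^{s_x}+e^{s_{\mathrm{query}}-\log N}.\tag{4}$$
Collect the weights, $\log N$ and any fixed coefficients in one vector $\theta$. A scalar output is then a single definable function $F(\theta,u)$, for all $N$.

A *plain formula* in variables $\xi$ is built from constants and variables by addition, multiplication, $\exp$, and the operations
$$(s_1,\dots,s_J)\mapsto\Big(\sum_ja_j(\xi)e^{s_j}\Big)^{-1},\qquad a_j\text{ affine}.$$
A *normalized formula* may also use $1/s$ and $\sqrt{1+s^2}$. A formula is defined wherever its denominators are nonzero.

We represent diverging weights in the field $\mathbb T$ of logarithmic-exponential series (van den Dries et al. 1997, 2001). We use the following facts.

- $\mathbb T$ is an elementary extension of the real exponential field.
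- $\mathbb T$ is a subfield of a Hahn field. Its elements are series $f=\sum f_{\mathfrak m}\mathfrak m$ with real coefficients and reverse well-ordered support in a divisible ordered group of monomials.
- Supports are countable (see also Aschenbrenner and van den Dries 2023).
- $\mathbb T$ contains the *truncations* of each element $f$, namely $f$ itself and the series $f|_{\mathfrak n}=\sum_{\mathfrak m\succ\mathfrak n}f_{\mathfrak m}\mathfrak m$.
- If all monomials of $g$ are $\succeq1$, then $e^g$ has a single term. On infinitesimals, $\exp$ is given by its Taylor series.

The next lemma adapts truncation arguments of Mourgues and Ressayre (1993) and van den Dries et al. (1997). The new point is Step 3, where division is restricted.

**Lemma A.1.** *Let $Y\subset\mathbb T$ contain $\mathbb Q$ and be closed under truncation. Let $\mathcal A$ be a set of positive elements of the ring generated by $Y$, closed under nonzero truncation. Let $R$ be the smallest ring containing $Y$ that is closed under $\exp$ and contains $(\sum_ja_je^{s_j})^{-1}$ for all $a_j\in\mathcal A$ and $s_j\in R$. Then $R$ is closed under truncation. So is the smallest field containing $Y$ that is closed under $\exp$ and $\sqrt{1+s^2}$.*

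*Proof.* Write $R$ for either structure, and let $R^\circ$ consist of the elements all of whose truncations lie in $R$. Since $Y\subset R^\circ$, it suffices to show that $R^\circ$ is closed under the operations.

*Step 1: ring operations.* Truncation at $\mathfrak n$ is additive. For products,
$$(fg)|_{\mathfrak n}=\sum_{\mathfrak m}f_{\mathfrak m}\mathfrak m\cdot g|_{\mathfrak n/\mathfrak m}.$$
As $\mathfrak m$ decreases through the support of $f$, the ordinal length of $g|_{\mathfrak n/\mathfrak m}$ does not increase. It therefore takes finitely many values. So $(fg)|_{\mathfrak n}$ is a finite sum of terms $(f'-f'')g'$, where $f',f''$ are truncations of $f$ and $g'$ is a truncation of $g$.

*Step 2: exponentials.* Let $\Psi=\exp$. After factoring off a single term, it suffices to treat an infinitesimal $\varepsilon\in R^\circ$. We induct on its length.

A monomial $\mathfrak n\ne1$ of $\Psi(\varepsilon)$ is a product of some number $k$ of monomials of $\varepsilon$. Let $\mathfrak m$ be the smallest of them, and put $\varepsilon_0=\varepsilon|_{\mathfrak m}$. Then
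$$\Psi(\varepsilon)=\sum_{i<k}\frac{\Psi^{(i)}(\varepsilon_0)}{i!}(\varepsilon-\varepsilon_0)^i+O(\mathfrak m^k).$$
The finite sum lies in $R^\circ$ by induction. Since $\mathfrak m^k\preceq\mathfrak n$, it has the same truncation at $\mathfrak n$ as $\Psi(\varepsilon)$.

*Step 3: reciprocals.* Let $D=\sum_{j\le J}a_je^{s_j}$ with $s_j\in R^\circ$. We induct lexicographically on $J$ and the lengths of the $a_j$ and $s_j$. Let $\mathfrak d_j$ be the leading monomial of the $j$th summand. By positivity, the leading monomial of $D$ is $\mathfrak d=\max_j\mathfrak d_j$. Write
$$D/\mathfrak d=\sum_jc_j\,(\mathfrak d_j/\mathfrak d)(1+\alpha_j)e^{\sigma_j}.$$
Here $c_j>0$ is real, $1+\alpha_j$ is $a_j$ divided by its leading term, and $\sigma_j$ is the infinitesimal part of $s_j$.

A monomial $\mathfrak n\ne1$ of $\mathfrak d/D$ is a product of some number $k$ of infinitesimal monomials. Each of them equals some $\mathfrak d_j/\mathfrak d$, occurs in some $\alpha_j$, or occurs in some $\sigma_j$. Let $\mathfrak m$ be the smallest. In these three cases respectively, delete the $j$th summand, truncate $a_j$ at the corresponding term, or truncate $s_j$ at $\mathfrak m$.

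The resulting $D_0$ comes earlier in the induction and satisfies $D-D_0=O(\mathfrak m\mathfrak d)$. Hence
$$\frac1D=\sum_{i<k}\frac{(D_0-D)^i}{D_0^{i+1}}+O(\mathfrak m^k/\mathfrak d).$$
The finite sum lies in $R^\circ$ and has the same truncation at $\mathfrak n/\mathfrak d$ as $1/D$. This proves the ring case.

*Step 4: the field case.* Apply Step 3 with $\mathcal A$ equal to the set of positive elements of $R^\circ$. This shows that $R^\circ$ is a field. Since $\sqrt{1+s^2}=|s|\sqrt{1+s^{-2}}$, it remains to treat $s=a+\varepsilon$ with $a$ real and $\varepsilon$ infinitesimal. Repeat Step 2 with $\Psi(\varepsilon)=\sqrt{1+(a+\varepsilon)^2}$. Its derivatives are rational functions over $\mathbb Q$ of $a+\varepsilon$ and $\Psi(\varepsilon)$, so the induction applies. ∎

**Lemma A.2.** *Let $\theta$ have entries in $\mathbb T$, and let $B\subset\mathbb R^k$ be a cube. Let $\mathbf u(\xi)$ be an affine map with coefficients in $\mathbb T$ whose values on $B$ are positive probability vectors. Suppose that $\psi$ is definable over $\mathbb T$, and that $\psi(\xi)$ is a truncation of $F(\theta,\mathbf u(\xi))$ for every real $\xi\in B$. Then $\psi$ agrees with a formula with constants in $\mathbb T$ on a nonempty open subset of $B(\mathbb T)$. The formula is plain if $F$ is plain.*

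*Proof.* Let $Y$ consist of $\mathbb Q$ and all truncations of the entries of $\theta$ and of the coefficients of $\mathbf u$. This set is countable.

For real $\xi\in B$, apply Lemma A.1 to $Y\cup\{\xi_1,\dots,\xi_k\}$. Take $\mathcal A$ to consist of $1$ and the nonzero truncations of the $\mathbf u_x(\xi)$. These are values of affine functions of $\xi$ with coefficients in $Y$.

We have $F(\theta,\mathbf u(\xi))\in R$, by (4) and because a ReLU returns either zero or its argument. In the normalized case we also use $\sqrt{a^2+b^2}=|a|\sqrt{1+(b/a)^2}$ for $a\neq0$. Hence $\psi(\xi)\in R$, so $\psi(\xi)$ is the value at $\xi$ of a formula with constants in $Y$.

The real points of $B$ are therefore covered by countably many definable sets $\{\xi\in B(\mathbb T):\tau(\xi)=\psi(\xi)\}$, one for each formula $\tau$. Suppose they all have empty interior. By o-minimality, each has only finitely many fibers over the first coordinate with nonempty interior. Choose a real $\xi_1$ that avoids these countably many exceptions, and continue with $\xi_2,\dots,\xi_k$. This produces an uncovered real point of $B$, a contradiction. ∎

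**Lemma A.3.** *Let $\phi$ be analytic and semialgebraic on a connected open subset of $\mathbb R^k$. If it agrees with a plain formula on a nonempty open set, it is split. If it agrees there with a normalized formula, it is Pythagorean.*

*Proof.* We use the following case of Ax (1971, Theorem 3). If analytic germs $y_1,\dots,y_l$ are $\mathbb Q$-linearly independent modulo constants, then
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(y,e^y)\ge l+\operatorname{rank}(\partial y/\partial\xi).$$

Work near a point $\xi_0$ of the open set. Modulo constants, the coordinates $\xi_i$ and the arguments of the exponentials in the formula generate a free abelian group of finite rank. Choose integer combinations $y_1,\dots,y_l$ of them that form a basis, and put $Z_i=e^{y_i}$. The Jacobian of $y$ has rank $k$.

Each exponential in the formula is a constant times a Laurent monomial in $Z$. Substituting these gives $\phi(\xi)=\tau(\xi,Z(\xi))$, where $\tau(\xi,\zeta)$ contains no exponentials. The same substitution shows that every $y_i$ is algebraic over $\mathbb R(\xi,Z)$. By Ax's theorem, the $k+l$ functions $\xi,Z$ are algebraically independent.

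The algebraic germ $\tau(\xi,\zeta)-\phi(\xi)$ vanishes on the graph of $Z$. If it were nonzero, the constant coefficient of its minimal polynomial would give a nonzero polynomial vanishing on that graph. So the germ is zero, and $\phi(\xi)=\tau(\xi,Z(\xi_0))$ near $\xi_0$.

This formula is Pythagorean. In the plain case all its denominators are affine, so $\phi$ is split by analytic continuation. ∎

The last lemma is a standard estimate of Vitushkin type (Yomdin and Comte 2004).

**Lemma A.4.** *For each definable family of sets $S\subset\mathbb R^k$ there is a constant $C$ with the following property. When a cube is divided into $\ell^k$ equal cells, at most $C\ell^{k-1}$ cells meet both $S$ and its complement.*

*Proof.* On axis-parallel flats, $S$ and its complement have a uniformly bounded number of connected components. In each cell that meets both, choose a minimal face that meets both, and let $j\ge1$ be its dimension.

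If $j=1$, the face contains an endpoint of a component on its line. If $j\ge2$, its relative boundary lies in one of the two sets, so its relative interior contains a whole component of the other. Each grid flat therefore contains boundedly many such faces. There are $O(\ell^{k-j})$ grid flats of dimension $j$, and each face belongs to at most $2^k$ cells. ∎

### A.4 Proof of Lemma 5.3

For small $\rho>0$, define
$$e(\rho)=\inf_{\theta,\,B}\ \sup_{u\in B}\ \min\{1,|F(\theta,u)-\phi(u)|\},$$
where $B$ ranges over the cubes of side $\rho$ in $\Delta$. We first show that for some integer $r$,
$$e(\rho)\ge\rho^r\quad\text{for all small }\rho.\tag{5}$$

The function $e$ is definable. By o-minimality, it suffices to prove the inequality at one infinitesimal monomial $\rho\in\mathbb T$. Call an element *negligible* if its absolute value is below $\rho^r$ for every $r\in\mathbb N$. If (5) fails for all $r$, then $e(\rho)+\exp(-1/\rho)$ is negligible. So there are $\theta$ and a cube of side $\rho$, both over $\mathbb T$, on which $F-\phi$ is negligible.

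Call a monomial *moderate* if it lies between $\rho^r$ and $\rho^{-r}$ for some $r\in\mathbb N$. These monomials form a divisible group, so the Hahn series supported on them form a real closed field.

Delete the negligible terms from the center of the cube to obtain a point $c$. For real $\xi\in[-1/4,1/4]^m$, the point $\mathbf u(\xi)=c+\rho\xi$ lies in the cube and has moderate support. The value $\phi(\mathbf u(\xi))$ is algebraic over $\mathbb R(\mathbf u(\xi))$, so it also has moderate support. It differs from $F(\theta,\mathbf u(\xi))$ by a negligible element, and is therefore one of its truncations.

By Lemma A.2 and an affine change of variables, $\phi$ equals a formula on an open subset of $\Delta(\mathbb T)$. The existence of constants and of an open box on which this formula equals $\phi$ is a first-order statement. It therefore holds over $\mathbb R$, contradicting Lemma A.3. This proves (5).

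Now consider the definable family $S=\{u\in\Delta:|F(\theta,u)-\phi(u)|<\delta\}$. If $\rho$ is small and $\delta<\rho^r$, then $S$ contains no cube of side $\rho$. By Lemma A.4, it meets at most $C\ell^{m-1}$ cells of any grid of $\ell^m$ cells of that side.

For (G1), fix a cube in $V$, a large constant $\ell>C$, and a corresponding constant $\delta$. For all weights, some cell misses $S$. When $N$ is large, that cell contains the frequency vector of a context.

For (G2), take $\rho=1/N$, $\delta=N^{-r-1}$ and $\ell=\lceil L\sqrt N\rceil$, with the grid centered at $p$. By Chebyshev's inequality, $u$ falls outside the grid with probability $O(L^{-2})$. Each cell contains at most $2^m$ frequency vectors, each of probability $O(N^{-m/2})$. Uniformly in the weights,
$$\mathbb P_p(|F-\phi|<\delta)=O(L^{-2})+O(L^{m-1}N^{-1/2}).$$
Let $N\to\infty$ and then $L\to\infty$. ∎

### A.5 Proof of Lemma 5.4

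Put $w(y,z)=D\Phi_x(p(y))z$. For a cube $B$ in the variables $(y,z)$, define
$$e_B(\rho)=\inf_\theta\ \sup_{(y,z)\in B}\ \min\Big\{1,\ \rho^{-1}\big|F(\theta,p(y)+\rho z)-\Phi_x(p(y)+\rho z)\big|\Big\}.$$
This function is definable, so it has a limit as $\rho\downarrow0$. We claim that the limit is positive.

Suppose it is zero, and take an infinitesimal monomial $\rho$. Then $e_B(\rho)$ is infinitesimal. By Taylor's theorem and $\Phi(p(y))=p(y)$, some $\theta$ over $\mathbb T$ satisfies
$$F(\theta,p(y)+\rho z)=p_x(y)+\rho\,w(y,z)+(\text{terms}\prec\rho)$$
at every real point of $B$. Thus $p_x(y)+\rho\,w(y,z)$ is a truncation of $F$.

By Lemma A.2, this function equals a plain formula on an open set. So does $w$, since $p_x$ is affine and $1/\rho$ is a constant. Transfer to $\mathbb R$ and Lemma A.3 show that $w$ is split, contrary to assumption. This proves the claim.

Now fix a cube $B_0$ in $(y,z)$. The sets
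$$S=\{(y,z)\in B_0:\ |F(\theta,p(y)+\rho z)-\Phi_x(p(y)+\rho z)|<\delta\}$$
form a definable family in $(\theta,\rho,\delta)$. Let $C$ be the constant of Lemma A.4, and divide each side of $B_0$ into $\ell>C$ parts. Choose $\epsilon_1>0$ smaller than $\lim_{\rho\downarrow0}e_B(\rho)$ for each of the finitely many cells $B$.

Set $\rho=N^{-1/2}$ and $\delta=\epsilon_1\rho$. For large $N$ and any weights, no cell lies inside $S$. By Lemma A.4, some cell $B_y\times B_z$ therefore misses $S$.

Let $y$ be the center of $B_y$. Under $p(y)$, the vector $\sqrt N(u-p(y))$ converges in law to a nondegenerate Gaussian on $\mathbb R^m$. It thus lies in $B_z$ with probability bounded below, uniformly over the finitely many cells. On that event, $|F-\Phi_x|\ge\epsilon_1N^{-1/2}$. ∎
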